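\documentclass[preprint,3p,10pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Necessary and sufficient conditions in the strong law of large numbers for functions of residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the average of a function $h$ over the residuals of an M-estimator converges almost surely. Apart from an envelope condition in its tails, $h$ is an arbitrary locally integrable Borel function. The answer depends on the estimator. For the sample mean, the strong law holds if and only if $h^2$ is locally integrable. For the sample median, it holds if and only if $|h|^{3/2}$ is. We find the exact condition for location estimators with a monotone score that is not purely singular, and for regression quantiles with any number $d$ of coefficients. In the latter case, the function that must be locally integrable is $|h|^{3/2}$, $h^2/\log(2+|h|)$ or $h^2$, according as $d=1$, $d=2$ or $d\geq3$. Whenever the condition fails, the averages are almost surely unbounded.
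\end{abstract}

\begin{keyword}
strong law of large numbers \sep residuals \sep M-estimators \sep regression quantiles \sep integral test
\MSC[2020]{60F15 \sep 62F12}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Suppose that we observe $Y_i=z_i^\top\theta+X_i$, where the errors $X_1,X_2,\ldots$ are i.i.d.\ and $\theta\in\R^d$ is unknown. The location model is the case $d=1$, $z_i=1$. Given an estimator $\theta_n$ computed from the first $n$ observations and a function $h:\R\to\R$, consider
\begin{equation}\label{eq:Hn}
H_n\circeq\frac1n\sum_{i=1}^n h(R_{n,i}),\qquad R_{n,i}\circeq Y_i-z_i^\top\theta_n.
\end{equation}
Central moments, score statistics, observed informations and the factors of sandwich variance estimators have this form. If $\theta_n$ is replaced by $\theta$, Kolmogorov's theorem says that the averages have a finite almost sure limit exactly when $\EE|h(X_1)|<\infty$. We ask what becomes of this theorem when $\theta$ is estimated.

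The classical way to handle \eqref{eq:Hn} is to control all parameter values near $\theta$ at once, through a uniform law of large numbers \citep{Ferguson1996,vdVW1996}. Conditions on local suprema also underlie the theory of statistics with estimated parameters; see \cite{Randles1982} and \cite{deWet1987} for limit distributions, and \cite{Iverson1989} for almost sure convergence. Such arguments need an integrable envelope for the translates of $h$, which does not exist if $h$ has a pole inside the support of the errors. Stability of the estimator can replace uniformity \citep{Chen2022}, but that work concerns convergence in probability and in distribution.

The closest earlier work is that of \cite{LO2018}. They proved an $L^1$ law of large numbers for \eqref{eq:Hn} in the location model when $h$ blows up at $0$, and applied it to the sample median. Near the pole, they ask only that $h$ be integrable. In view of Kolmogorov's theorem, one might expect integrability to be the right condition for almost sure convergence too. We show that it is not, and we find the condition that is. To our knowledge, this was not known even for the mean or the median.

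The main result (Theorem \ref{thm:main}) is as follows. Let $K$ be a compact interval outside of which the translates of $h$ have an integrable envelope. Then $H_n\to\EE[h(X_1)]$ almost surely if and only if
\begin{equation}\label{eq:table}
\begin{array}{ll}
\displaystyle\int_K h^2\,dx+\int_K|h|\,d\psi<\infty, & \text{for a location M-estimator with monotone, nonsingular score }\psi,\\[3mm]
\displaystyle\int_K|h|^{3/2}\,dx<\infty, & \text{for a sample quantile},\\[3mm]
\displaystyle\int_K\frac{h^2}{\log(2+|h|)}\,dx<\infty, & \text{for a regression quantile with }d=2,\\[3mm]
\displaystyle\int_K h^2\,dx<\infty, & \text{for a regression quantile with }d\geq3.
\end{array}
\end{equation}
Otherwise, $\limsup_n|H_n|=\infty$ almost surely. No continuity is required of $h$, and its poles may be dense in $K$.

Here is an informal explanation of \eqref{eq:table}. Each new value of the estimator gives the residuals a new chance to fall where $|h|>n$. The mean takes $n$ values between times $n$ and $2n$. It therefore leads to the second moment condition that \cite{Hsu1947} and \cite{Erdos1949} found for complete convergence. A regression quantile moves on the vertices of a hyperplane arrangement and may return to the same vertex. The number of vertices that it visits behaves like the range of a $d$-dimensional random walk, which is of order $\sqrt n$, $n/\log n$ or $n$ \citep{Dvoretzky1951}. Finally, an M-estimator tends to place a residual where its score is steep, which accounts for $\int_K|h|\,d\psi$. In Section \ref{sec:example}, we apply the theorem to exponential power distributions. In particular, for shape parameters $p\in(1,2)$, the observed information for location is strongly consistent if and only if $p>3/2$.

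\section{A sharp strong law of large numbers}\label{sec:main}

We group the assumptions according to whether they concern the data, the function or the estimator. The first four are in force in the whole section.
\begin{description}
\item[(X.1)] The $X_i$ are i.i.d.\ with a bounded density $f$ that is bounded away from $0$ on compact sets.
\item[(X.2)] If $d=1$, then $z_i=1$. If $d\geq2$, then $z_i=(1,\xi_i)$, where the $\xi_i$ are bounded i.i.d.\ vectors in $\R^{d-1}$, independent of the errors, whose law gives no mass to affine hyperplanes.
\item[(H.1)] The function $h:\R\to\R$ is Borel. There are a compact interval $K$, a number $\gamma>0$ and a Borel function $h^*$ with $\EE[h^*(X_1)]<\infty$ such that $|h(x-t)|\ind_{\{x-t\notin K\}}\leq h^*(x)$ for all $x\in\R$ and $|t|\leq\gamma$.
\item[(H.2)] $\int_K|h|\,dx<\infty$.
\end{description}
Condition $(H.1)$ is essentially condition (H.5).2 of \cite{LO2018}. Their convention of omitting zero residuals amounts to setting $h(0)=0$.

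All our estimators are equivariant, so we take $\theta=0$ from now on. For a score $\psi:\R\to\R$, write
\begin{equation*}
S_n(b)\circeq\sum_{j=1}^n z_j\,\psi(X_j-z_j^\top b),\qquad b\in\R^d.
\end{equation*}
We assume one of the following two conditions.
\begin{description}
\item[(E.1)] (Nonsingular score.) Here $d=1$. The score $\psi$ is non-decreasing and right-continuous, and $\psi'>0$ on a set of positive Lebesgue measure. For $t$ near $0$, we have $\EE[\psi(X_1-t)^2]<\infty$ and $|\EE[\psi(X_1-t)]|\leq C|t|$. The estimator $\theta_n$ is the midpoint of the compact interval $\{t:S_n(t+)\leq0\leq S_n(t)\}$.
\item[(E.2)] (Quantile score.) Here $d\geq1$ and $\psi(x)=\tau-\ind_{\{x<0\}}$, where $\tau=\PP(X_1<0)$. With $\rho(x)\circeq x\psi(x)$, the estimator $\theta_n$ minimizes $F_n(b)\circeq\sum_{j\leq n}\rho(X_j-z_j^\top b)$. If $d=1$, it is the midpoint of the interval of minimizers.
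\end{description}
Under the stated moment conditions, $(E.1)$ covers the mean, the estimators of \cite{Huber1964}, expectiles, and $L^p$ estimators with $p>1$.

We write $|A|$ for the Lebesgue measure of $A\subset\R$. Fix $\delta>0$ so small that $\delta|z_1|\leq\gamma$ almost surely and, under $(E.1)$, that the moment conditions hold for $|t|\leq\delta$. Then
\begin{equation}\label{eq:first.moment}
\sup_{|b|\leq\delta}\EE|h(X_1-z_1^\top b)|<\infty.
\end{equation}
The positive constants $c,C$ may change from line to line. They never depend on the sample size or on the target sets introduced below. Sample sizes are tacitly assumed to be large.

We need three preliminary facts about the estimators.

\emph{Monotonicity.} If $d=1$, then $\theta_n$ is non-decreasing in each observation and commutes with translations. It is therefore Lipschitz, and its partial derivatives satisfy $\partial_i\theta_n\geq0$ and $\sum_i\partial_i\theta_n=1$ almost everywhere. Let $\EE_i$ denote integration over $X_i$ alone. Since $\theta_n$ and $R_{n,i}$ are non-decreasing Lipschitz functions of $X_i$, a change of variables gives, for every Borel $\phi\geq0$,
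\begin{equation}\label{eq:change}
\EE_i\big[\phi(\theta_n)\,\partial_i\theta_n\big]\leq\|f\|_\infty\int\phi,
\qquad
\EE_i\big[\phi(R_{n,i})(1-\partial_i\theta_n)\big]\leq\|f\|_\infty\int\phi.
\end{equation}

\emph{Vertices.} Assume $(E.2)$. For a set $I$ of $d$ indices, the vertex $b_I$ is the solution of $z_k^\top b=X_k$, $k\in I$. Almost surely, it is well defined and fits no other observation exactly. Given $(z_k)_{k\in I}$, it has a density bounded by $C$. As in \cite{Koenker1978}, some vertex minimizes $F_n$, and $b_I$ does so if and only if
\begin{equation}\label{eq:KB}
\sum_{j\leq n,\ j\notin I}z_j\,\psi(X_j-z_j^\top b_I)+\sum_{k\in I}u_kz_k=0\quad\text{for some }u_k\in[\tau-1,\tau].
\end{equation}
It is the only minimizer if all the $u_k$ lie in $(\tau-1,\tau)$. If $d=1$, this holds when $n\tau$ is not an integer. If $d\geq2$, it holds almost surely. Indeed, if $u_k\in\{\tau-1,\tau\}$, then $\sum_{j\notin I\setminus\{k\}}\sigma_jz_j$ lies in the span of $(z_l)_{l\in I\setminus\{k\}}$ for some $\sigma_j\in\{\tau-1,\tau\}$. For each of the finitely many choices of $(\sigma_j)$, given the other covariates, this confines $\xi_k$ to an affine hyperplane.

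\emph{Consistency.} We have $\theta_n\to0$ almost surely. Under $(E.1)$, this follows from the strong law for $S_n(\pm t)$, because $t\mapsto\EE[\psi(X_1-t)]$ is strictly decreasing near $0$. Under $(E.2)$, we use a standard convexity argument \citep{Hjort2011}. The summands of $F_n(b)-F_n(0)$ are bounded and Lipschitz on $\{|b|\leq\delta\}$, with expectation at least $c|b|^2$. Hoeffding's inequality on a finite net of the sphere $\{|b|=\delta\}$, followed by convexity, gives
\begin{equation}\label{eq:localization}
\PP\big(F_n(b)-F_n(0)\geq cn|b|\text{ for all }|b|\geq\delta\big)\geq1-Ce^{-cn}.
\end{equation}
The same holds, with other constants, for every smaller $\delta$.

Our first result reduces the strong law to a statement about its largest summand.

\begin{proposition}\label{prop:reduction}
Assume $(E.1)$ or $(E.2)$. Suppose that $\int_K|h|^{3/2}dx<\infty$ and that
\begin{description}
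\item[(E.3)] $\max_{i\leq n}|h(R_{n,i})|\ind_{\{R_{n,i}\in K\}}=o(n)$ almost surely.
\end{description}
Then $H_n\to\EE[h(X_1)]$ almost surely.
\end{proposition}

\begin{proof}
For $|t|\leq\gamma$, the function $|h|\ind_{K^c}\ind_{\{|h|>L\}}$, evaluated at $x-t$, is at most $h^*(x)\ind_{\{h^*(x)>L\}}$. By consistency and Kolmogorov's theorem, this part of $h$ makes an arbitrarily small asymptotic contribution when $L$ is large. We may thus assume that $h$ is bounded outside $K$. Then $\sup_b\EE|h(X_1-z_1^\top b)|^{3/2}<\infty$. Moreover, $b\mapsto\EE[h(X_1-z_1^\top b)]$ is continuous, because $h\in L^1+L^\infty$ and $f\in L^1\cap L^\infty$.

Fix $\varepsilon>0$ and let $h_n\circeq h\ind_{\{|h|\leq n^{5/6}\}}$. For a set $I\subset\{1,\ldots,n\}$ of size $d$, call the pair $(I,b)$ \emph{bad} if $|h(X_j-z_j^\top b)|>n^{5/6}$ for at least $4(d+2)$ indices $j\leq n$ outside $I$, or if
\begin{equation*}
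\Big|\sum_{j\leq n,\ j\notin I}\big\{h_n(X_j-z_j^\top b)-\EE[h_n(X_1-z_1^\top b)]\big\}\Big|>\varepsilon n.
\end{equation*}
For deterministic $b$, a union bound and Bernstein's inequality show that this has probability at most
\begin{equation}\label{eq:bad}
(Cn^{-1/4})^{4(d+2)}+2e^{-cn^{1/6}}\leq Cn^{-d-2}.
\end{equation}
Let $\mathcal B_n$ be the event that $|\theta_n|\leq\delta$ and $(I,\theta_n)$ is bad for every $I$. If $d\geq2$, then $\theta_n$ is one of at most $n^d$ vertices $b_I$, and $b_I$ is independent of the observations outside $I$. Hence $\PP(\mathcal B_n)\leq Cn^{-2}$. If $d=1$, then \eqref{eq:change} and \eqref{eq:bad} give
\begin{equation*}
\PP(\mathcal B_n)=\sum_{i=1}^n\EE[\ind_{\mathcal B_n}\partial_i\theta_n]\leq n\|f\|_\infty\int_{-\delta}^{\delta}\PP\big((\{1\},t)\text{ is bad}\big)\,dt\leq Cn^{-2}.
\end{equation*}
Almost surely, for all large $n$, some pair $(I,\theta_n)$ is therefore not bad. For this $I$, the sums $nH_n$ and $\sum_{j\notin I}h_n(R_{n,j})$ differ by at most $5d+8$ terms, each of which is $o(n)$ by $(E.3)$. Also, $\EE[h_n(X_1-z_1^\top b)]\to\EE[h(X_1)]$ as $n\to\infty$ and $b\to0$. It follows that $\limsup_n|H_n-\EE[h(X_1)]|\leq\varepsilon$ almost surely.
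\end{proof}

To decide whether $(E.3)$ holds, we study how often the residuals visit small sets. By \emph{targets}, we mean Borel sets $K\supset A_1\supset A_2\supset\cdots$ with empty intersection. There is a \emph{hit} at time $n$ if $R_{n,i}\in A_n$ for some $i\leq n$. The hit is \emph{$M$-isolated} if $i$ can be chosen so that, in addition,
\begin{equation*}
\sum_{j\leq n,\ j\neq i}|h(R_{n,j})|\leq Mn.
\end{equation*}
This last notion will rule out cancellation when $h$ takes both signs.

We begin with $(E.1)$. Let $\mu\circeq d\psi$ be the Stieltjes measure of $\psi$. Choose a compact set $Q$ with $|Q|>0$ such that the singular part of $\mu$ vanishes on $Q$, the function $h$ is bounded on $Q$, and $\psi'$ exists and satisfies $c\leq\psi'\leq C$ at every point of $Q$. Then $\psi$ maps $Q$ bijectively onto a compact set $J$, and it carries the restriction of $\mu$ to $Q$ to Lebesgue measure on $J$. Let $\Lambda_n\circeq-dS_n=\sum_{j\leq n}\mu(X_j-\cdot\,)$.

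\begin{lemma}\label{lem:local}
Assume $(E.1)$ and fix $r>0$. Let $B$ be any Borel subset of $[-r,r]$.
\begin{description}
\item[(a)] There is a random set $D_n$, depending on $X_1,\ldots,X_n$, such that $\EE|D_n|\leq Ce^{-cn}$ and $\Lambda_n(dt)\geq cn\,dt$ on $[-\delta,\delta]\setminus D_n$. The set $W_n(r)\circeq\{t\in[-\delta,\delta]:|S_n(t)|\leq r\}$ satisfies $\EE[|W_n(r)|^2]\leq Cn^{-2}$.
\item[(b)] $\int_{-\delta}^{\delta}\PP(S_n(t)\in B)\,dt\leq C|B|/n+Ce^{-cn}$.
\item[(c)] There is a constant $M_0$ such that, for $|t|\leq n^{-1/2}$,
\begin{equation*}
\PP\Big(S_n(t)\in B,\ \sum_{j\leq n}|h(X_j-t)|\leq M_0n\Big)\geq\frac{c|B|}{\sqrt n}.
\end{equation*}
\end{description}
\end{lemma}

\begin{proof}
Let $U$ have law $\mu(\,\cdot\cap Q)/\mu(Q)$, so that $\psi(U)$ is uniform on $J$. By $(X.1)$, there is $\varepsilon\in(0,1)$ such that, for $|t|\leq\delta$, the law of $X_j-t$ dominates $\varepsilon$ times that of $U$. For fixed $t$, we can thus generate the sample by marking each index independently with probability $\varepsilon$. For a marked index, $X_j-t$ is a copy of $U$. For an unmarked index, it is drawn from the remaining part of the law.

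(a) Let $N(t)$ count the $j\leq n$ with $X_j-t\in Q$, and let $D_n\circeq\{t\in[-\delta,\delta]:N(t)<\varepsilon n/2\}$. The first claim follows from $\Lambda_n(dt)\geq cN(t)\,dt$, a binomial tail bound and Fubini's theorem. The set $W_n(r)$ is an interval on which $S_n$ decreases by at most $2r$. Hence $|W_n(r)|\leq C/n+|D_n|$, which gives the second claim.

(b) If some index is marked, integrate over the first marked variable with all else fixed. This gives
\begin{equation*}
\PP(S_n(t)\in B)\leq(1-\varepsilon)^n+\frac{|B|}{|J|}\,\PP\big(|S_n(t)|\leq r+\operatorname{diam}J\big).
\end{equation*}
Now integrate in $t$ and apply (a).

(c) Let $\mathcal G$ be generated by the marks and the unmarked variables. By $(E.1)$, $\EE[S_n(t)^2]\leq Cn$. By Markov's inequality and \eqref{eq:first.moment}, there is an event in $\mathcal G$ of probability at least $1/2$ on which at least $\varepsilon n/2$ indices are marked, $|\EE[S_n(t)\mid\mathcal G]|\leq C\sqrt n$, and the unmarked indices contribute at most $Cn$ to $\sum_j|h(X_j-t)|$. The marked indices contribute at most $n\sup_Q|h|$.

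Given $\mathcal G$, the variable $S_n(t)-\EE[S_n(t)\mid\mathcal G]$ is a centered sum of independent uniform variables on $J$. For i.i.d.\ variables with a bounded density and finite variance, the density of the standardized sum converges uniformly to the normal density \citep[Chapter VII]{Petrov1975}. On the event above, the conditional density of $S_n(t)$ is therefore at least $c/\sqrt n$ on $[-r,r]$.
\end{proof}

These estimates yield an integral test for hits.

\begin{lemma}\label{lem:test.1}
Assume $(E.1)$. There is $M<\infty$ such that the following holds for all targets. If
\begin{equation}\label{eq:series.1}
\sum_n\big(n|A_n|+\mu(A_n)\big)
\end{equation}
converges, then almost surely there are finitely many hits. If it diverges, then almost surely there are infinitely many $M$-isolated hits.
\end{lemma}

\begin{proof}
Write $S_n^{(i)}$ for $S_n$ without its $i$-th term.

\emph{Convergence.} For a Borel set $A\subset K$, the set $\Psi(A)\circeq\bigcup_{a\in A}[\psi(a-),\psi(a)]$ lies in a fixed bounded interval and has Lebesgue measure $\mu(A)$. If $R_{n,1}\in A$ and $\theta_n=t$, then $-S_n^{(1)}(t)\in\Psi(A)$, unless $t$ is one of the countably many jumps of $S_n^{(1)}$. Write $1=(1-\partial_1\theta_n)+\partial_1\theta_n$ and apply \eqref{eq:change}, then Lemma \ref{lem:local}(b):
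\begin{equation*}
\PP(R_{n,1}\in A,\ |\theta_n|\leq\delta)\leq C|A|+C\int_{-\delta}^{\delta}\PP\big({-S_{n-1}(t)}\in\Psi(A)\big)\,dt\leq C\Big(|A|+\frac{\mu(A)}n+e^{-cn}\Big).
\end{equation*}
The claim follows from a union bound over the $n$ residuals, the Borel--Cantelli lemma and consistency.

\emph{Divergence.} We show that the next observation often moves the estimator to a point that produces a hit. Let $A$ be a Borel subset of $A_{n+1}$, and define
\begin{equation*}
\Gamma_i\circeq\Big\{t\in[-\delta,\delta]:\sum_{j\leq n,\ j\neq i}|h(X_j-t)|\leq M_0n\Big\},\qquad T\circeq\bigcup_{i\leq n}\big((X_i-A)\cap\Gamma_i\big).
\end{equation*}
Set $M\circeq M_0+\sup_Q|h|$. Let $p_n$ be the conditional probability, given $X_1,\ldots,X_n$, of an $M$-isolated hit at time $n+1$. Such a hit occurs if $\theta_{n+1}\in T$ and $R_{n+1,n+1}\in Q$.

For $y\in J$, let $e(y)\in Q$ satisfy $\psi(e(y))=y$, and let $t(y)\circeq\sup\{t:S_n(t)+y\geq0\}$. This is finite for large $n$, since $\psi$ takes both signs. Suppose that $X_{n+1}=t(y)+e(y)$. As $\psi'(e(y))>0$, the function $S_{n+1}$ is then positive to the left of $t(y)$ and negative to its right, so $\theta_{n+1}=t(y)$. Both $t(\cdot)$ and $e(\cdot)$ are non-decreasing. Consequently, the image of a Borel set $J'\subset J$ under $t(\cdot)+e(\cdot)$ has measure at least $|e(J')|\geq c|J'|$. By $(X.1)$,
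\begin{equation}\label{eq:pn}
p_n\geq c\,\big|\{y\in J:t(y)\in T\}\big|=c\int_Tw\,d\Lambda_n,\qquad w(t)\circeq\int_0^1\ind_J\big({-S_n(t)}+u\Lambda_n(\{t\})\big)\,du.
\end{equation}
The equality is the change of variables for the monotone function $-S_n$, with $u$ parametrizing its jumps.

For $a\in K$, set $V_n(a)\circeq\sum_{i\leq n}w(X_i-a)\ind_{\Gamma_i}(X_i-a)$. We claim that
\begin{equation}\label{eq:V}
\inf_{a\in K}\EE[V_n(a)\wedge1]\geq c.
\end{equation}
For fixed $a$, we have $S_n(X_i-a)=\psi(a)+S_n^{(i)}(X_i-a)$ and, almost surely, $\Lambda_n(\{X_i-a\})=\mu(\{a\})$. Condition on $X_i-a=t$, and apply Lemma \ref{lem:local}(c) to the other observations with $B=u\mu(\{a\})-\psi(a)-J$. We obtain
\begin{equation*}
\EE[V_n(a)]\geq n\int_{|t|\leq n^{-1/2}}f(a+t)\,\frac{c}{\sqrt n}\,dt\geq c.
\end{equation*}
If the $i$-th term of $V_n(a)$ is nonzero, then $|X_i-a|\leq\delta$ and $|S_n(X_i-a)|\leq C$. Since $\psi$ is locally bounded, if the terms $i\neq j$ are both nonzero, then $X_i-a$ and $X_j-a$ belong to the set $W_{n-2}(C)$ built from the other observations. Lemma \ref{lem:local}(a) gives
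\begin{equation*}
\EE[V_n(a)^2]\leq Cn\,\EE|W_{n-1}(C)|+Cn^2\,\EE\big[|W_{n-2}(C)|^2\big]\leq C.
\end{equation*}
The Paley--Zygmund inequality now proves \eqref{eq:V}.

We bound \eqref{eq:pn} from below in two ways. The definition of $\Lambda_n$ gives
\begin{equation}\label{eq:pn.1}
p_n\geq c\int_A(V_n\wedge1)\,d\mu.
\end{equation}
Lemma \ref{lem:local}(a), the Bonferroni inequality and $0\leq w\leq1$ give
\begin{equation}\label{eq:pn.2}
p_n\geq cn\Big(\int_A(V_n(a)\wedge1)\,da-\sum_{i<j\leq n}\big|(X_i-A)\cap(X_j-A)\big|-|D_n|\Big)_+.
\end{equation}
The sum in \eqref{eq:pn.2} has expectation at most $n^2\|f\|_\infty|A|^2$.

If $\sum_n\mu(A_n)=\infty$, use \eqref{eq:pn.1} with $A=A_{n+1}$ and put $s_n\circeq\mu(A)$. Otherwise, $\sum_nn|A_n|=\infty$. In that case, use \eqref{eq:pn.2} with a set $A\subset A_{n+1}$ of measure $|A_{n+1}|\wedge\eta n^{-2}$, where $\eta>0$ is a small constant, and put $s_n\circeq n|A|$. We still have $\sum_ns_n=\infty$. Indeed, whenever $|A_{n+1}|>\eta n^{-2}$, the terms with index in $[n/2,n]$ contribute at least $\eta/4$, because the targets decrease.

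In both cases, $p_n\geq c\pi_n$ for random variables with $0\leq\pi_n\leq s_n$ and, by \eqref{eq:V}, $\EE[\pi_n]\geq cs_n-Ce^{-cn}$. The ratio $\sum_{n\leq N}\pi_n/\sum_{n\leq N}s_n$ lies in $[0,1]$, and its mean is bounded away from $0$ for large $N$. Hence $\sum_np_n=\infty$ with positive probability. By L\'evy's conditional Borel--Cantelli lemma, there are infinitely many $M$-isolated hits with positive probability. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt--Savage law.
\end{proof}

We turn to $(E.2)$. By \eqref{eq:KB}, a vertex $b$ can be optimal only at times when the random walk $m\mapsto S_m(b)$ is near the origin. The number of returns of this walk is measured by
\begin{equation*}
g_1(x)\circeq\sqrt{1+x},\qquad g_2(x)\circeq\log(2+x),\qquad g_d(x)\circeq1\quad(d\geq3).
\end{equation*}

\begin{lemma}\label{lem:walk}
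Assume $(E.2)$ and fix $r>0$. Let $q_n(b)\circeq\PP(|S_m(b)|\leq r\text{ for some }m\in[n/2,2n])$.
\begin{description}
\item[(a)] $\PP(|S_m(b)-x|\leq r)\leq C(1+m)^{-d/2}$ for all $m\geq0$, $x\in\R^d$ and $|b|\leq\delta$.
\item[(b)] $\int_{|b|\leq\delta}\PP(|S_m(b)|\leq r)\,db\leq Cm^{-d}$.
\item[(c)] $q_n(b)\leq Ce^{-cn|b|^2}$ for $|b|\leq\delta$, and $\int_{|b|\leq\delta}q_n(b)\,db\leq Cn^{1-d}/g_d(n)$.
\end{description}
\end{lemma}

\begin{proof}
(a) Let $\nu$ be the law of $\sigma z_1$, where $\sigma$ is independent of $z_1$ and uniform on $\{\tau-1,\tau\}$. It is not carried by an affine hyperplane. For any such law, $\nu^{*m}$ gives mass at most $C(1+m)^{-d/2}$ to every ball of radius $r$ \citep{Esseen1968}. The law of a step of $S_m(b)$ dominates $c\nu$, uniformly in $|b|\leq\delta$. Mark the steps as in Lemma \ref{lem:local} and condition on the marks and the unmarked steps. This proves (a). It also shows that the covariance matrix of a step is uniformly nondegenerate.

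(b) The steps are bounded, and their mean $v(b)=-\EE\big[z_1\int_0^{z_1^\top b}f(x)\,dx\big]$ satisfies
\begin{equation}\label{eq:drift}
|v(b)|\leq C|b|,\qquad b^\top v(b)\leq-c|b|^2.
\end{equation}
Split $S_m(b)$ into two halves. If $|S_m(b)|\leq r$, then one half has inner product at least $-r$ with $b/|b|$. Apply Hoeffding's inequality to that half and (a) to the other. This gives $\PP(|S_m(b)|\leq r)\leq Cm^{-d/2}e^{-cm|b|^2}$, which we integrate.

(c) The pointwise bound follows from \eqref{eq:drift} and the maximal form of Hoeffding's inequality. It implies the integral bound for $d=1$. For $d\geq3$, sum (b) over $m$.

For $d=2$, the pointwise bound allows us to restrict the integral to $|b|\leq n^{-1/4}$. Set $G(b)\circeq\sum_{k=0}^n\PP(|S_k(b)|\leq2)$. By the strong Markov property at the first entrance time, the expected number of visits to any disc of radius $1$ up to time $n$ is at most $G(b)$. Let $\ell\circeq n^{1/6}$. For $\ell^2\leq k\leq\ell^3$, the mean of $S_k(b)$ has norm at most $C\sqrt k$. By the Berry--Esseen theorem for convex sets \citep{Bentkus2003}, the probability that $S_k(b)$ lies in a disc differs from its Gaussian approximation by at most $Ck^{-1/2}$. Therefore
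\begin{equation*}
C\ell^2G(b)\geq\sum_{\ell^2\leq k\leq\ell^3}\PP(|S_k(b)|\leq\ell)\geq\sum_{\ell^2\leq k\leq\ell^3}\Big(\frac{c\ell^2}k-\frac C{\sqrt k}\Big)\geq c\ell^2\log n.
\end{equation*}
The strong Markov property also gives $q_n(b)G(b)\leq\sum_{n/2\leq m\leq3n}\PP(|S_m(b)|\leq r+2)$. By (b), the integral of the right-hand side is at most $C/n$, and the claim follows.
\end{proof}

The next lemma is the counterpart of Lemma \ref{lem:test.1} for quantiles.

\begin{lemma}\label{lem:test.2}
Assume $(E.2)$. Then the conclusion of Lemma \ref{lem:test.1} holds with \eqref{eq:series.1} replaced by
\begin{equation}\label{eq:series.2}
\sum_n\frac{n|A_n|}{g_d(n)}.
\end{equation}
\end{lemma}

\begin{proof}
After discarding finitely many targets, we have $0\notin A_n$. In this proof, $n$ runs over large powers of $2$. As the targets decrease, \eqref{eq:series.2} converges if and only if $\sum_nn^2|A_n|/g_d(n)$ converges along these powers.

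We use the following observation repeatedly. Let $I$ and $\Delta$ be disjoint subsets of $\{1,\ldots,m\}$, of sizes $d$ and at most $2$. If $b_I$ minimizes $F_m$, then \eqref{eq:KB} gives, for a constant $r$,
\begin{equation}\label{eq:reduced}
\Big|\sum_{j\leq m,\ j\notin I\cup\Delta}z_j\,\psi(X_j-z_j^\top b_I)\Big|\leq r.
\end{equation}
Given the observations in $I\cup\Delta$, with $b_I=b$, this sum is a copy of the walk $S_\cdot(b)$ at time $m-d-\#\Delta$. Recall also that $b_I$ has a bounded density given the covariates.

\emph{Convergence.} There are at most $(2n)^{d+1}$ pairs $(I,i)$ with $i\notin I$ among the first $2n$ indices. Apply \eqref{eq:reduced} with $\Delta=\{i\}$. The probability of a hit at some time $m\in(n,2n]$ at which $\theta_m$ is a vertex with $|\theta_m|\leq\delta$ is at most
\begin{equation*}
Cn^{d+1}|A_n|\int_{|b|\leq\delta}q_n(b)\,db\leq\frac{Cn^2|A_n|}{g_d(n)}.
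\end{equation*}
If $d=1$, we must also consider $\theta_m=(s+t)/2$, where $s=X_k<t=X_l$ are consecutive order statistics that minimize $F_m$. By \eqref{eq:localization}, we may assume $|s|,|t|\leq\delta$. Fix $k$, $l$ and the index $i$ of the hit. The other observations among the first $n$ must avoid $(s,t)$, and \eqref{eq:reduced} must hold at the vertex $s$ for some $m$. This has conditional probability at most
\begin{equation*}
e^{-cn(t-s)}\wedge q_n(s)\leq Ce^{-cn(t-s)-cns^2}.
\end{equation*}
The triples with $i\notin\{k,l\}$ thus contribute at most $Cn^3|A_n|n^{-3/2}$. If $i\in\{k,l\}$, then $\pm(t-s)/2\in A_n$, and these cases contribute at most $Cn^2|A_n|n^{-1/2}$. Both bounds are of order $n^2|A_n|/g_1(n)$. The Borel--Cantelli lemma completes this part.

\emph{Divergence.} We use a second moment argument in the manner of \cite{Kochen1964}. After intersecting the targets with one of the two open half-lines, we may assume that $\psi$ takes a constant value $\sigma$ on them. Let $B_n\circeq A_{4n}$. Consider the pairs $(m,i)$ with
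\begin{equation*}
n<i\leq2n<m\leq4n.
\end{equation*}
If $d=1$, keep only those $m$ for which $m\tau$ is not an integer; at least half remain. Almost surely, $\theta_m$ is then the unique minimizer of $F_m$, and it equals a vertex $b_{I_m}$. Let $\mathcal E_{m,i}$ be the event that
\begin{description}
\item[(i)] $|\theta_m|\leq\delta$ and $R_{m,i}\in B_n$;
\item[(ii)] any $d$ of the vectors $z_k$, $k\in I_m\cup\{i\}$, have determinant at least $\eta$ in absolute value;
\item[(iii)] $\sum_{j\leq m,\,j\neq i}|h(R_{m,j})|\leq Mm$;
\item[(iv)] $I_m\subset\{1,\ldots,n\}$.
\end{description}
It implies an $M$-isolated hit at time $m$. We claim that $\eta$ and $M$ can be chosen, independently of the targets, so that
\begin{equation}\label{eq:lower}
\PP(\mathcal E_{m,i})\geq c|B_n|.
\end{equation}
By \eqref{eq:localization}, with probability at least $1/2$, the function $\sum_{j\leq m,\,j\neq i}\rho(X_j-z_j^\top b)-\sigma z_i^\top b$ has a minimizer $\tilde b$ with $|\tilde b|\leq\delta$. This function does not involve $X_i$. If $X_i\in z_i^\top\tilde b+B_n$, it agrees with $F_m$ near $\tilde b$ up to a constant, so $\theta_m=\tilde b$ by convexity. Hence (i) has probability at least $c|B_n|$.

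Next, sum over the possible values of $I_m$, using \eqref{eq:reduced} and Lemma \ref{lem:walk}(b). With $\Delta=\{i\}$, we find that the probability that (i) holds and (ii) fails is at most $C|B_n|\,\PP(|\det(z_1,\ldots,z_d)|<\eta)$. With $\Delta=\{i,j\}$ and \eqref{eq:first.moment}, we find that
\begin{equation*}
\EE\big[|h(R_{m,j})|\,\ind_{\{j\notin I_m\}}\ind_{\{\text{(i) holds}\}}\big]\leq C|B_n|,\qquad j\neq i.
\end{equation*}
The indices in $I_m$ contribute $d|h(0)|$ to the sum in (iii). So the probability that (i) holds and (iii) fails is at most $C|B_n|/M$. For small $\eta$ and large $M$, conditions (i)--(iii) thus hold with probability at least $c|B_n|$. Given these conditions, $I_m$ is uniform among the $d$-subsets of $\{1,\ldots,m\}\setminus\{i\}$, by exchangeability. Condition (iv) then has probability $\binom nd/\binom{m-1}d\geq c$, which proves \eqref{eq:lower}.

For the second moment, we need one more observation.
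\begin{description}
\item[$(\ast)$] On the event that $\Delta$ is disjoint from $I_m$, the point $\theta_m$ belongs to a list of at most $2^{\#\Delta}$ points that does not depend on $(X_k)_{k\in\Delta}$.
\end{description}
Indeed, replace each term $k\in\Delta$ of $F_m$ by $-\sigma_kz_k^\top b$, where $\sigma_k\in\{\tau-1,\tau\}$. For one choice of the $\sigma_k$, the resulting convex function agrees with $F_m$ near $\theta_m$ up to a constant, and so has $\theta_m$ as its unique minimizer. We now bound $\PP(\mathcal E_{m,i}\cap\mathcal E_{m',i'})$, where $(m',i')$ belongs to the block $n'$, in three cases.

\emph{Case 1: $i<i'$.} By (iv), neither $i$ nor $i'$ lies in $I_m$. Apply $(\ast)$ to $\theta_m$ with $\Delta=\{i,i'\}$ and to $\theta_{m'}$ with $\Delta=\{i'\}$. Integrating first over $X_{i'}$ and then over $X_i$ gives the bound $C|B_n||B_{n'}|$.

\emph{Case 2: $i=i'$ and $I_m=I_{m'}$.} Here $n=n'$, and \eqref{eq:reduced} holds for the same vertex at both times. Sum over this vertex. The independence of increments and Lemma \ref{lem:walk}(a),(b) give the bound $C|B_n|(1+|m-m'|)^{-d/2}$.

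\emph{Case 3: $i=i'$ and $I_m\neq I_{m'}$.} Some $k\leq n$ belongs to $I_{m'}\setminus I_m$. Fix $k$, and let $\tilde F$ be $F_{m'}$ without the terms $i$ and $k$. Each set $I'$ of $d-1$ remaining indices defines a line $\{b:z_l^\top b=X_l\text{ for }l\in I'\}$. Let $\mathcal L$ be the family of those $I'$ whose line contains a point at which $\tilde F$ has a subgradient of norm at most $r$. (We take $r\geq2\sup|z_1|$.) This family does not depend on $X_i$ or $X_k$, and it contains $I_{m'}\setminus\{k\}$. We claim that
\begin{equation}\label{eq:lines}
\EE[\#\mathcal L]\leq C.
\end{equation}
To see this, move along the line from such a point to the nearest vertex of the reduced sample. No residual crosses zero on the way, so the subgradient is still a subgradient at this vertex. Each vertex lies on $d$ lines. By the argument leading to \eqref{eq:reduced} and Lemma \ref{lem:walk}(b), the expected number of vertices in $\{|b|\leq\delta\}$ with a subgradient of norm at most $r$ is bounded. By \eqref{eq:localization}, the expected number outside this ball is at most $Cn^de^{-cn}$. This proves \eqref{eq:lines}.

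Now condition on everything except $X_i$ and $X_k$. By $(\ast)$ with $\Delta=\{i,k\}$, the condition $R_{m,i}\in B_n$ confines $X_i$ to a set of measure at most $4|B_n|$. For each $I'\in\mathcal L$, the quantity $z_i^\top b_{I'\cup\{k\}}$ is affine in $X_k$. By Cramer's rule, its slope is $\det((z_l)_{l\in I'},z_i)/\det((z_l)_{l\in I'},z_k)$, which is at least $c\eta$ in absolute value when (ii) holds. Given $X_i$, the condition $R_{m',i}\in B_n$ therefore confines $X_k$ to a set of measure at most $C|B_n|\,\#\mathcal L$. Using \eqref{eq:lines} and summing over $k$, we obtain the bound $Cn|B_n|^2$.

To finish, set
\begin{equation*}
Z_N\circeq\sum_{n\leq N}\frac1{g_d(n)}\sum_{(m,i)}\ind_{\mathcal E_{m,i}},\qquad s_N\circeq\sum_{n\leq N}\frac{n^2|B_n|}{g_d(n)},
\end{equation*}
where the inner sum is over the block $n$. Then $s_N\to\infty$, and $\EE[Z_N]\geq cs_N$ by \eqref{eq:lower}. Cases 1 and 3 contribute at most $Cs_N^2$ to $\EE[Z_N^2]$. Case 2 contributes at most $Cs_N$, because $\sum_{k\leq2n}(1+k)^{-d/2}\leq Cg_d(n)$. By the Paley--Zygmund inequality, $Z_N\to\infty$ with positive probability. There are then infinitely many $M$-isolated hits, and the Hewitt--Savage law shows that this event has probability one.
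\end{proof}

Combining Proposition \ref{prop:reduction} with the two integral tests gives the result announced in \eqref{eq:table}.

\begin{theorem}\label{thm:main}
Assume $(X.1)$, $(X.2)$, $(H.1)$, $(H.2)$, and either $(E.1)$ or $(E.2)$. Define
\begin{equation*}
\mathcal I(h)\circeq
\begin{cases}
\displaystyle\int_Kh(x)^2\,dx+\int_K|h(x)|\,d\psi(x),&\text{under }(E.1),\\[3mm]
\displaystyle\int_K\frac{h(x)^2}{g_d(|h(x)|)}\,dx,&\text{under }(E.2).
\end{cases}
\end{equation*}
If $\mathcal I(h)<\infty$, then
\begin{equation}\label{eq:SLLN}
\lim_{n\to\infty}\frac1n\sum_{i=1}^nh(R_{n,i})=\EE[h(X_1)]\quad\text{almost surely}.
\end{equation}
If $\mathcal I(h)=\infty$, then
\begin{equation}\label{eq:failure}
\limsup_{n\to\infty}\Big|\frac1n\sum_{i=1}^nh(R_{n,i})\Big|=\infty\quad\text{almost surely}.
\end{equation}
\end{theorem}

\begin{proof}
For $L>0$, take the targets $A_n\circeq\{x\in K:|h(x)|>Ln\}$. As $y\to\infty$, the sums of $1$, $n$ and $n/g_d(n)$ over $n<y/L$ are of order $y$, $y^2$ and $y^2/g_d(y)$, respectively. By Fubini's theorem, whatever the value of $L$, the relevant series \eqref{eq:series.1} or \eqref{eq:series.2} converges if and only if $\mathcal I(h)<\infty$.

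If $\mathcal I(h)<\infty$, Lemma \ref{lem:test.1} or Lemma \ref{lem:test.2}, applied with $L=1,1/2,1/3,\ldots$, gives $(E.3)$. In every case, we also have $\int_K|h|^{3/2}dx<\infty$. Proposition \ref{prop:reduction} yields \eqref{eq:SLLN}.

If $\mathcal I(h)=\infty$, there are almost surely infinitely many $M$-isolated hits, and $|H_n|\geq L-M$ at each of them. Since $M$ does not depend on $L$, we obtain \eqref{eq:failure}.
\end{proof}

\begin{remark}
The integral tests also determine how close a fit comes to the observations that it does not interpolate. Let $\varepsilon_n\downarrow0$, and take $h=0$ and $A_n=\{x:0<|x|\leq\varepsilon_n\}$. The smallest nonzero absolute residual is at most $\varepsilon_n$ infinitely often with probability $0$ or $1$, according as a series converges or diverges. The series is $\sum_nn\varepsilon_n$ for the mean, $\sum_n\sqrt n\,\varepsilon_n$ for the median, and $\sum_nn\varepsilon_n/\log(2+n)$ for the least absolute deviations line.
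\end{remark}

\begin{remark}
Theorem \ref{thm:main} does not treat purely singular scores other than the quantile score. For $d\geq2$, it treats only regression quantiles.
\end{remark}

\section{Example}\label{sec:example}

We apply Theorem \ref{thm:main} to maximum likelihood estimation of location in the exponential power family. This family contains the normal distribution and the Laplace distribution studied by \cite{LO2018}.

\begin{lemma}\label{lem:example}
Let $p\geq1$, and let $Y_1,Y_2,\ldots$ be i.i.d.\ with density proportional to $\exp(-\frac12|y-\theta|^p)$. Let $\theta_n$ minimize $\sum_{i\leq n}|Y_i-t|^p$ over $t$; for $p=1$, take the usual sample median. All functions below are set to $0$ at the origin.
\begin{description}
\item[(a)] For $h(x)=\mathrm{sign}(x)\log|x|$, the strong law \eqref{eq:SLLN} holds for every $p\geq1$.
\item[(b)] For $h(x)=|x|^{-\alpha}$ with $0<\alpha<1$, it holds if and only if
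\begin{equation*}
\alpha<
\begin{cases}
2/3,&\text{if }p=1,\\
p-1,&\text{if }1<p\leq3/2,\\
1/2,&\text{if }p\geq3/2.
\end{cases}
\end{equation*}
\item[(c)] For $1<p<2$, the observed information $\frac{p(p-1)}{2n}\sum_{i\leq n}|Y_i-\theta_n|^{p-2}$ converges almost surely to the Fisher information if $p>3/2$. If $p\leq3/2$, it is almost surely unbounded, although the Fisher information is finite.
\end{description}
\end{lemma}

\begin{proof}
We check the assumptions of Theorem \ref{thm:main} with $d=1$ and $K=[-1,1]$.
\begin{description}
\item[(X.1)] The density is continuous, bounded and positive.
\item[(H.1)] For both functions, take $\gamma=1$ and $h^*(x)=1+\log(2+|x|)$.
\item[(H.2)] Both $\log|x|$ and $|x|^{-\alpha}$ are integrable on $K$.
\item[(E.1)] If $p>1$, the score is $\psi(x)=\mathrm{sign}(x)|x|^{p-1}$. All its moments are finite. The function $t\mapsto\int\psi(x)f(x+t)\,dx$ is continuously differentiable and vanishes at $0$.
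\item[(E.2)] If $p=1$, this holds with $\tau=1/2$.
\end{description}
Thus the criterion is $\int_K|h|^{3/2}dx<\infty$ for $p=1$, and $\int_K(h^2+|h||x|^{p-2})\,dx<\infty$ for $p>1$. A logarithmic pole always satisfies it, which gives (a). For $|x|^{-\alpha}$, it reads $3\alpha/2<1$ when $p=1$, and $\alpha<\min(1/2,p-1)$ when $p>1$. This gives (b). Part (c) is the case $\alpha=2-p$, together with \eqref{eq:failure}.
\end{proof}

\end{document}
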